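# The Complexity of Winnow under Changing Data and Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the cost of preference queries over a relation subject to insertions and deletions. The classification covers every strict partial order defined by equality and rational-order constraints. To each such order we assign a computable integer $k$, its *grid dimension*. A single deterministic index, built without knowledge of the preferences, supports updates in time $\tilde O(1)$. It yields the $h$ undominated tuples among $N$ in time $\tilde O(\min(h^k,N))$, or one at a time with delay $\tilde O(N^{1-1/k})$. The bounds are for data complexity, and $\tilde O$ hides factors polynomial in the bit length of attribute values. Under the $\mathrm{OuMv}_k$ hypothesis, these exponents are optimal for every order with $k\ge 2$, even if the index is designed for that order alone. We also show that revision with an interval order, by union or prioritized composition, does not increase the grid dimension when the result is a strict partial order.

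## 1 Introduction

A *preference query* asks for those tuples of a relation that no other tuple beats. In the framework of [Cho03, Kie02], tuples are compared by a binary *preference relation*, usually a strict partial order. The operator that returns the undominated tuples is called *winnow* [Cho03]. Its best-known instance is the *skyline* [BKS01].

Chomicki [Cho07] observed that such queries are asked repeatedly, with both the preferences and the data changing in between. He gave algebraic laws that reuse the previous answer when tuples are inserted or when the preference relation grows. After a deletion his laws give only a subset of the new answer, and they do not apply to revisions that withdraw some preferences. In both cases discarded tuples may return, and the old answer does not say where to find them.

We ask for which preferences those tuples can be found quickly. The answer is not apparent from the preference formula.

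**Example 1.** A listing of used cars gives a range, rather than a single value, for each of price, mileage and fuel consumption. One car is preferred to another if each of its three ranges lies entirely below the corresponding range of the other. This preference involves six attributes and compares different attributes with each other. We will see that its best tuples can be listed with polylogarithmic delay, at polylogarithmic cost per insertion or deletion.

**Example 2.** Consider the relation *Voucher(Airline, Hotel)*, in which the constant *any* marks an unrestricted choice. A voucher is preferred to a different one if it is at least as flexible in both respects:
$$(a,b)\succ(a',b')\equiv (a=a'\vee a=\mathit{any})\wedge(b=b'\vee b=\mathit{any})\wedge (a,b)\ne(a',b').$$
This preference has two attributes and uses only equality. Yet, under the Online Matrix-Vector (OMv) conjecture, the update time and the delay cannot both be $\tilde O(N^{1/2-\varepsilon})$.

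We work with all strict partial orders definable by equality and rational-order (ERO) constraints, the formula class of [Cho07]. We address three questions.

*What determines the cost?* We show that it is one integer, the *grid dimension* $k$, which can be computed from the formula. With update time $\tilde O(1)$, winnow can be evaluated in time $\tilde O(\min(h^k,N))$ and enumerated with delay $\tilde O(N^{1-1/k})$ (Theorem 2). For $k\ge2$ the exponents are optimal under the $\mathrm{OuMv}_k$ hypothesis of Jin and Xu [JX22] (Theorem 3). Under these hypotheses, therefore, the optimal delay exponent of every such preference is one of $0,\frac12,\frac23,\frac34,\dots$. An evaluation bound of this form was announced earlier for skylines [MPI]. We know of no earlier classification for the whole language.

*Does it help to know the preferences in advance?* As far as these exponents go, it does not. Our index does not depend on the preference relation, so no revision requires any change to it. The lower bound applies to structures tailored to one preference relation.

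*Can a revision make a query harder?* It can. However, none of the revisions shown in [Cho07, Theorems 1–4] to preserve strict partial orders yields a grid dimension larger than those of both its arguments (Section 6).

The main technical step is Theorem 1: the tuples not dominated by $g$ given tuples can be covered by $\tilde O(g^k)$ simple boxes, each free of dominated tuples.

Section 2 fixes the terminology and Section 3 introduces grids. Section 4 proves the covering theorem. Section 5 contains the algorithm and the lower bound, and Section 6 treats revisions. Section 7 discusses earlier work and Section 8 lists open problems.

## 2 Basic notions

We write $[n]=\{1,\dots,n\}$. As in [Cho07], each attribute ranges either over a countably infinite set $\mathcal D$ of uninterpreted constants or over the rationals $\mathcal Q$. An instance $r$ is a finite set of tuples.

### 2.1 Preference relations

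An *ERO formula* is a Boolean combination of equalities between $\mathcal D$-terms and order comparisons between $\mathcal Q$-terms. A term is a variable or a constant. An *ERO preference relation* is given by such a formula in the attribute values of two tuples. Any two attributes with the same domain may be compared.

A *strict partial order* (SPO) is an irreflexive and transitive relation $\succ$. We write $s\succeq t$ for $s\succ t\vee s=t$. An SPO is an *interval order* (IO) if $x\succ y$ and $z\succ u$ imply $x\succ u$ or $z\succ y$. It is a *weak order* (WO) if its complement is transitive. Every WO is an IO.

Besides union, [Cho07] considers two ways of composing preferences:

- *prioritized:* $s\,(\succ_0\rhd\succ)\,t\equiv s\succ_0 t\vee(t\not\succ_0 s\wedge s\succ t)$;
- *Pareto:* $s\,(\succ_0\otimes\succ)\,t\equiv(s\succ_0 t\wedge t\not\succ s)\vee(s\succ t\wedge t\not\succ_0 s)$.

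A *revision* of $\succ$ with $\succ_0$ is the transitive closure $TC(\succ_0\theta\succ)$, where $\theta\in\{\cup,\rhd,\otimes\}$. It is ERO whenever its arguments are [Cho07, Proposition 2].

### 2.2 Winnow and its cost

The *winnow* of $r$ is
$$\omega_\succ(r)=\{t\in r\mid \text{no } s\in r \text{ satisfies } s\succ t\}.$$
We put $N=|r|$ and $h=|\omega_\succ(r)|$, and ignore the trivial case $N=0$.

We use the word RAM. Every value, including every constant of the formula, is supplied as a string of $w$ bits. The encoding is injective on $\mathcal D$-values and strictly order-preserving on $\mathcal Q$-values. For example, fractions with $b$-bit numerators and denominators have such an encoding with $w=O(b)$.

The notation $\tilde O$ hides a polynomial in $w$. Its degree and coefficients may depend on the schema and, for query evaluation, on the formula. Since instances are sets, $\log N=\tilde O(1)$. When $w=O(\log N)$, the hidden factors are polylogarithmic in $N$.

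An *update* inserts or deletes one tuple. An enumeration has *delay* $\Delta$ if at most $\Delta$ steps pass before the first answer, between consecutive answers, and between the last answer and termination. No answer is repeated, and updates take place between evaluations.

## 3 Grids

**Definition 1.** A *$k$-grid of side $n$* for a binary relation $\rho$ consists of tuples $p_x$ for $x\in[n]^k$, called *points*, and tuples $a^l_i$ for $l\in[k]$ and $i\in[n]$, called *guards*, such that
$$a^l_i\ \rho\ p_x\iff x_l=i.$$
The *grid dimension* $\mathrm{gd}(\succ)$ of an ERO SPO $\succ$ is the largest $k\ge2$ such that $\succ$ has $k$-grids of every side. It is $1$ if there is no such $k$.

We call $l$ the *direction* of $a^l_i$. Nothing is required about comparisons among points or among guards. Deleting indices gives a grid of smaller side, and fixing one coordinate gives a grid of smaller dimension.

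In Example 2, the points $(i,j)$ and the guards $(i,\mathit{any})$ and $(\mathit{any},j)$ form a 2-grid.

**Lemma 1.** *Let $\succ$ be an SPO and $k,n\ge2$. In a $k$-grid of side $n$ for $\succ$ or for $\succeq$, all points and guards are distinct. Hence the two relations have the same such grids.*

*Proof.* Let $\rho$ be either relation. Points with different indices are related to different sets of guards, and vice versa. Suppose $p_x=a^l_i$. Choose $j\ne l$, and choose $y$ with $y_l=i$ and $y_j\ne x_j$. Then $a^j_{x_j}\,\rho\,p_x\,\rho\,p_y$. Transitivity gives $a^j_{x_j}\,\rho\,p_y$, a contradiction. ∎

**Proposition 1.** *The grid dimension of an ERO SPO is at most the number of attributes, and it is computable from the formula. For a fixed ERO SPO and $2\le k\le\mathrm{gd}(\succ)$, a $k$-grid of side $n$ with $O(\log n)$-bit values can be constructed in time polynomial in $n$.*

*Proof.* The *type* of a list of values records which atomic constraints hold among them and the constants of the formula. With $d$ attributes, a tuple has $O(n^d)$ possible types relative to $kn$ fixed guards. The $n^k$ points have different types, so $k\le d$.

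Given a grid, put $z_x=(p_x,a^1_{x_1},\dots,a^k_{x_k})$. Call the grid *regular* if the type of $(z_x,z_y)$ depends only on the signs of $x_1-y_1,\dots,x_k-y_k$. We claim that $k$-grids of every side exist iff a regular $k$-grid of side 3 exists.

Take a grid of large side. Colour each product $e_1\times\dots\times e_k$ of two-element index sets by the type of its $2^k$ lists $z_x$, taken in lexicographic order. The number of colours does not depend on the side. By the product Ramsey theorem [GRS90], there are four-element sets $X_1,\dots,X_k$ such that all products with $e_l\subseteq X_l$ have the same colour. Delete the largest element of each $X_l$. For remaining indices $x,y$, let $e_l=\{x_l,y_l\}$, adding the deleted element when $x_l=y_l$. The places of $x$ and $y$ in this product depend only on the signs. So the remaining grid is regular.

Conversely, take a regular grid of side 3. Introduce variables for the entries of $z_x$, $x\in[n]^k$, and prescribe the type of each pair $(z_x,z_y)$ according to its signs. Any three elements of $[n]^k$ can be mapped to $[3]^k$ with all signs preserved. So the prescribed comparisons form a total preorder on the $\mathcal Q$-terms and an equivalence relation on the $\mathcal D$-terms, both correct on the constants. Sorting realizes them in polynomial time with $O(\log n)$-bit values. The prescribed types make the $l$-th guard of $z_x$ depend only on $x_l$, and they enforce Definition 1.

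Finally, the existence of a regular $k$-grid of side 3 is the satisfiability of an ERO formula, which is decidable. ∎

## 4 Undominated tuples

In this section and in Sections 5.1 and 5.2, $\succ$ is an ERO SPO and $k=\mathrm{gd}(\succ)$. We fix $m\ge2$ such that $\succ$ has no $(k+1)$-grid of side $m$. Such an $m$ can be found by search.

We first dispose of constants and of the distinction between the domains. Append the constants of the formula to every tuple as extra attributes. From now on $d$ is the arity of the extended tuples. Define a relation $\unrhd$ on $\mathcal Q^d$ by letting $(s,\bar c)\unrhd(t,\bar c')$ hold iff:

- $\bar c=\bar c'$;
- the entries of $\bar c$ that stand for $\mathcal Q$-constants are ordered as those constants are, and the entries that stand for different $\mathcal D$-constants are different;
- the formula for $s\succeq t$ holds when its constants are replaced by $\bar c$.

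We identify $w$-bit strings with integers. On encoded and extended database tuples, $\unrhd$ coincides with $\succeq$.

**Lemma 2.** *Whether $s\unrhd t$ holds depends only on the relative order of the values in $s$ and $t$. The relation $\unrhd$ has no $(k+1)$-grid of side $m$.*

*Proof.* The first claim is immediate. In a grid of dimension $k+1\ge2$, guards of different directions are related to a common point. Hence all tuples of the grid carry the same $\bar c$. Apply an order automorphism of $\mathcal Q$ to the $\mathcal Q$-attributes and a bijection $\mathcal Q\to\mathcal D$ to the $\mathcal D$-attributes, chosen to send $\bar c$ to the actual constants. The result is a grid for $\succeq$, and by Lemma 1 also for $\succ$. ∎

### 4.1 Boxes

Unless stated otherwise, a tuple now means any list of $d$ strings of $w$ bits.

The *trie* of a tuple is the ordered binary tree of all prefixes of its values. Each leaf is labelled by the attributes having that value. A node with exactly one child is a *position*. Erasing the bits on the edges that leave positions gives the *shape* of the tuple. The tuples of a given shape correspond exactly to the assignments of bits to its positions.

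Equivalently, a shape records the order of every two values and the length of their longest common prefix. There are $\tilde O(1)$ shapes. For a node $v$ of the shape, $\mathrm{str}_v(t)$ is the string leading to $v$ in the trie of $t$. It depends only on the bits at the positions strictly above $v$.

**Definition 2.** Fix a shape. A *scope* is a set of positions that contains, with each member, all positions above it. A *box* is an assignment of bits to a scope. A tuple *lies in* a box if it has the given shape and extends the assignment. A proper restriction of a box to a smaller scope is a *coarser* box.

**Example 3.** The tuples with the same shape as $(0100,0111)$ are those of the form $(b_1b_2\,0\,b_3,\ b_1b_2\,1\,b_4)$. The assignment $b_1=0$, $b_2=1$ is a box containing four tuples.

A shape has at most $\Lambda=(w+1)^d$ scopes, so a tuple lies in at most $\Lambda$ boxes. Scopes are closed under union and intersection. Thus a nonempty intersection of two boxes is a box.

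A *tip* of a scope $D$ is a member of $D$ with no other member below it. The *ends* of $D$ are obtained by taking, on each root-to-leaf path, the first position outside $D$, or the leaf if there is no such position. There are at most $d$ tips and at most $d$ ends, and no end lies strictly above another. If $B$ is a box with scope $D$ and $v$ is a tip or an end, then $\mathrm{str}_v$ is constant on $B$. We denote its value by $\mathrm{str}_v(B)$. The shape and the strings at the ends determine $B$.

**Definition 3.** For tuples $s$ and $t$, $\mathrm{cell}(s,t)$ is the restriction of $t$ to those positions $v$ for which $\mathrm{str}_v(t)$ is a prefix of some value of $s$. These positions form a scope. The boxes obtained in this way are the *cells of $s$*.

**Lemma 3.** *The cells of $s$ partition the set of all tuples. The relative order of the values in $(s,t)$ is the same for all $t$ in one cell. There are $\tilde O(1)$ cells of $s$, and they can be listed in time $\tilde O(1)$.*

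*Proof.* Let $t'$ lie in $\mathrm{cell}(s,t)$, and follow a root-to-leaf path. While the current string of $t$ is a prefix of a value of $s$, the next bit is fixed by the shape or by the cell, so $t'$ has the same bit. Hence the two values at the leaf are equal, or they share a prefix with which no value of $s$ begins. In both cases they compare alike with every value of $s$. The same argument gives $\mathrm{cell}(s,t')=\mathrm{cell}(s,t)$.

A cell is determined by its shape, its scope, and the strings and bits at the tips. Each of these strings is a prefix, of known length, of one of the $d$ values of $s$. So there are at most $\Lambda(2d)^d$ candidates per shape, and each is easily checked. ∎

### 4.2 From cells to grids

Let $K$ be a finite set of tuples. A box is *clear* for $K$ if it contains no tuple $t$ with $s\unrhd t$ for some $s\in K$.

Fix a shape and a scope $D$. Take all boxes $\mathrm{cell}(s,t)$ of this shape with $s\in K$ and $s\unrhd t$, and discard their bits outside $D$. Among the resulting boxes, keep those that properly extend no other one. Call this family $\mathcal B_D$. Two boxes of one shape intersect iff they agree on their common positions. Therefore
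$$\text{a box with scope } D \text{ is clear iff it extends no member of }\mathcal B_D.\tag{1}$$

The next lemma says that, among any $k+1$ scopes, there is one on which a member of $\mathcal B_D$ is almost determined by its bits on the other $k$.

**Lemma 4.** *There is a constant $M$, computable from $d$ and $m$, with the following property. For all scopes $D_1,\dots,D_{k+1}\subseteq D$ there is an $l$ such that no $M$ members of $\mathcal B_D$ with scope $D_l$ agree on $D_l\cap\bigcup_{j\ne l}D_j$.*

*Proof.* We may assume $m>2^d$. Put $M=((8d^2+1)m)^{4^d}$ and
$$P_l=D_l\setminus\bigcup_{j\ne l}D_j.$$
The sets $P_l$ are disjoint, and we call their members *private*. Suppose that for every $l$ there are $M$ members of $\mathcal B_D$ with scope $D_l$ that agree outside $P_l$. We construct a $(k+1)$-grid of side $m$ for $\unrhd$, contradicting Lemma 2.

For each of these boxes $B$, choose $s_B\in K$ and $t_B$ such that $s_B\unrhd t_B$ and $B$ is the restriction of $\mathrm{cell}(s_B,t_B)$ to $D$.

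*Step 1: thinning one family.* Fix $l$ and consider the at most $2d$ tips and ends of $D_l$. A list of $q^2$ strings contains $q$ equal strings or $q$ distinct strings. Applying this once for each node leaves at least $(8d^2+1)m$ boxes such that each tip or end $v$ is of one of two kinds:

- *fixed*: all the boxes have the same $\mathrm{str}_v$;
- *moving*: their strings $\mathrm{str}_v$ are pairwise distinct.

Draw an arc from $B$ to $B'\ne B$ if, for some moving $v$, $\mathrm{str}_v(B')$ is a prefix of a value of $s_B$ or $t_B$. There are at most $2d$ nodes and $2d$ values, and each pair accounts for at most one $B'$. So out-degrees are at most $4d^2$, and the underlying graph is $(8d^2+1)$-colourable. Keep $m$ boxes $B^l_1,\dots,B^l_m$ with no arcs between them. They have the following two properties.

**(a)** *If $B\ne B'$ are in this family and $t$ lies in $B'$, then $s_B\unrhd t$ fails.*

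Let $A$ be the scope of $\mathrm{cell}(s_B,t)$. Every position of $D\setminus D_l$ lies at or below an end $e$ of $D_l$ with $e\in D\setminus D_l$. If $e$ is fixed, then $\mathrm{str}_e(t)=\mathrm{str}_e(t_B)$. This string is not a prefix of a value of $s_B$, because the scope of $\mathrm{cell}(s_B,t_B)$ meets $D$ exactly in $D_l$. If $e$ is moving, the absence of arcs gives the same conclusion. In both cases $e\notin A$. Thus $A\cap D\subseteq D_l$.

Some tip $v$ of $D_l$ is moving. Otherwise the boxes could differ only in their bits at the tips, which would give $m\le2^d$. The absence of arcs gives $v\notin A$. So the restriction of $\mathrm{cell}(s_B,t)$ to $D$ is coarser than $B'$. If $s_B\unrhd t$ held, this would contradict $B'\in\mathcal B_D$.

**(b)** *Let $B,B'$ be in this family, possibly equal, and let $e,e'$ be ends of $D_l$. If one of $\mathrm{str}_e(B)$ and $\mathrm{str}_{e'}(B')$ is a prefix of the other, then $e=e'$ and the strings are equal.*

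If $e=e'$, the strings have the same length. Let $e\ne e'$. If $B=B'$ or one of the two ends is fixed, the strings lead to incomparable nodes of a single trie. Otherwise both ends are moving and $B\neq B'$, and a prefix relation would create an arc.

*Step 2: combining the families.* Let $t$ be any tuple of our shape and $x\in[m]^{k+1}$. Let $t[x]$ be $t$ with its bits on each $P_l$ replaced by those of $B^l_{x_l}$.

**(c)** *The relative order of all the values in the list $(t[x])_{x\in[m]^{k+1}}$ does not depend on $t$.*

Compare the value of $t[x]$ at a leaf $\lambda$ with the value of $t[x']$ at a leaf $\lambda'$. If no common ancestor of the two leaves is private, the values agree along the common part of the two paths. They then compare as $\lambda$ and $\lambda'$ do in the shape.

Otherwise, let $v\in P_l$ be the highest private common ancestor. The positions strictly above $v$ belong to $D_l\setminus P_l$ and are not private. So all boxes of the $l$-th family have the same string $\pi$ at $v$, and both values begin with $\mathrm{str}_v(t)$. No position at or below $v$ belongs to a $D_j$ with $j\ne l$, since then $v$ would too. Hence each such position either lies in $P_l$, or lies outside $D_l$ and keeps its bit from $t$.

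Let $e$ and $e'$ be the ends of $D_l$ on the paths to $\lambda$ and $\lambda'$. They lie below $v$. Write
$$\mathrm{str}_e(B^l_{x_l})=\pi\alpha,\qquad \mathrm{str}_{e'}(B^l_{x'_l})=\pi\alpha'.$$
The two values begin with $\mathrm{str}_v(t)\alpha$ and $\mathrm{str}_v(t)\alpha'$. If neither of $\alpha,\alpha'$ is a prefix of the other, they decide the comparison, independently of $t$. Otherwise (b) gives $e=e'$ and $\alpha=\alpha'$. From $e$ downwards both tuples use the bits of $t$, so the values again compare as $\lambda$ and $\lambda'$ do in the shape. This proves (c).

*Step 3: the grid.* Fix a tuple $t_0$ of our shape and put $p_x=t_0[x]$. Consider $B=B^l_i$.

If $x_l=i$, then $t_B[x]$ differs from $t_B$ only on the sets $P_j$ with $j\ne l$. These lie in $D\setminus D_l$, which is disjoint from the scope of $\mathrm{cell}(s_B,t_B)$. By Lemmas 2 and 3, $s_B\unrhd t_B[x]$.

If $x_l\ne i$, then $t_B[x]$ lies in $B^l_{x_l}$, because the $l$-th family agrees outside $P_l$. By (a), $s_B\unrhd t_B[x]$ fails.

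By (c), some order automorphism $f$ of $\mathcal Q$ maps $t_B[x]$ to $p_x$ for all $x$ simultaneously. Put $a^l_i=f(s_B)\in\mathcal Q^d$. Since $f$ preserves $\unrhd$, we have $a^l_i\unrhd p_x$ iff $x_l=i$. Doing this for all $l$ and $i$ gives the grid. ∎

### 4.3 Small covers

**Theorem 1.** *Let $g\ge1$ and $|K|\le g$. In time $\tilde O(g^k)$ one can compute a set $\mathcal E(K)$ of $\tilde O(g^k)$ clear boxes such that every clear box extends a member of $\mathcal E(K)$.*

*Proof.* Call a clear box *coarsest* if no coarser box is clear. It suffices to output clear boxes that include all the coarsest ones. We treat each shape and scope $D$ separately.

By Lemma 3 there are $\tilde O(g)$ restricted cells. A box has at most $\Lambda$ restrictions, and each can be looked up in a search tree. So $\mathcal B_D$ can be computed in time $\tilde O(g)$, and test (1) then takes time $\tilde O(1)$. This settles the case $D=\emptyset$.

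Otherwise let $v_1,\dots,v_q$ be the tips of $D$, where $q\le d$. Let $E$ be a coarsest clear box with scope $D$. Removing the bit at $v_l$ gives a box that is not clear. Since $E$ itself is clear, the box obtained by flipping that bit is not clear. By (1), the flipped box extends some member of $\mathcal B_D$, with scope $D_l$ say. We have $v_l\in D_l$, since otherwise $E$ would extend that member too. As the sets $D_l$ contain all the tips, their union is $D$.

Let $F_l$ consist of the members of $\mathcal B_D$ with scope $D_l$, each with its bit at $v_l$ flipped. View $F_l$ as a relation whose attributes are the positions in $D_l$. Then $E$ belongs to the natural join
$$F_1\bowtie\dots\bowtie F_q.$$
There are at most $\Lambda^d$ choices of scopes with $v_l\in D_l\subseteq D$. For each choice we compute the join and keep its clear members. It remains to bound the cost of one join.

Flipping a fixed bit does not affect which boxes agree on a set of positions. So, as long as more than $k$ relations remain, Lemma 4 applied to any $k+1$ of them provides one in which fewer than $M$ rows agree on the attributes shared with the other remaining relations. Find such a relation by sorting, set it aside, and repeat.

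The at most $k$ relations left have a join of size $\tilde O(g^k)$, computable by nested loops. Join the other relations to it in the reverse order of their removal, using lookups on the shared attributes. Each multiplies the size by at most $M$. The total time is $\tilde O(M^dg^k)=\tilde O(g^k)$. ∎

## 5 Incremental evaluation

### 5.1 The index

**Lemma 5.** *There is a deterministic index, depending only on the schema and on $w$, with space $\tilde O(N)$ and worst-case update time $\tilde O(1)$. For any fixed number of appended constants and any box, it counts the extended tuples of $r$ in the box in time $\tilde O(1)$ and lists them with delay $\tilde O(1)$.*

*Proof.* A *key* of an unextended tuple consists of its shape and one prefix of each of its values. A tuple has $\tilde O(1)$ keys. Keep the keys that occur in a balanced search tree. With each key, store the number of tuples having it and a balanced tree of those tuples.

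A box of extended tuples prescribes a prefix of each value. For each two attributes, it also prescribes their order and the length of their longest common prefix. The conditions on pairs of original attributes specify the shape of the unextended tuple. The conditions on constants alone are simply true or false. A condition on an original attribute and a constant either is unsatisfiable or prescribes a prefix of the attribute value. Several prefixes prescribed for one value are either inconsistent or equivalent to the longest one. So the box selects either nothing or the tuples of a single key. ∎

### 5.2 Computing winnow

Below we identify the tuples of $r$ with their extensions. We first construct an $\varepsilon$-net [HW87] for boxes.

**Lemma 6.** *Let $E_1,\dots,E_b$ be boxes, $u=\sum_j|r\cap E_j|$ and $\tau>0$. In time $\tilde O(b+u/\tau)$ one can find a set $S\subseteq r\cap\bigcup_jE_j$ with $|S|\le\Lambda u/\tau$ that meets every box which extends some $E_j$ and contains at least $\tau$ tuples of $r$.*

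*Proof.* Call a box *heavy* if it contains at least $\tau$ tuples of $r$. A tuple lies in at most $\Lambda$ boxes, so $E_j$ has at most $\Lambda|r\cap E_j|/\tau$ heavy extensions. Each can be reached from $E_j$ by adding one bit at a time, passing only through heavy boxes. A box has at most $2d$ one-bit extensions. Search through the heavy boxes using the index, and take one tuple from each. ∎

**Lemma 7.** *Given $t\in r$, one can decide whether $t\in\omega_\succ(r)$, and find some $t^*\in\omega_\succ(r)$ with $t^*\succeq t$, in time $\tilde O(1)$.*

*Proof.* Let $U(t)=\{s\in r\mid s\succ t\}$, and let $c=\tilde O(1)$ bound the number of cells of a tuple. Call a cell of $t$ *upper* if its tuples $s$ satisfy $s\unrhd t$ and $s\ne t$. By Lemma 3, $U(t)$ consists of the tuples of $r$ in the upper cells. So we can compute $u=|U(t)|$. If $u=0$, return $t$.

Otherwise apply Lemma 6 to the upper cells with $\tau=u/(2c^2)$. The set $S\subseteq U(t)$ has size $\tilde O(1)$. It is nonempty because some upper cell is heavy. Choose $t'\in\omega_\succ(S)$ by pairwise comparison.

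By transitivity $U(t')\subseteq U(t)$. Hence $U(t')$ is covered by at most $c^2$ intersections of an upper cell of $t$ with an upper cell of $t'$. Each nonempty intersection is a box that extends an upper cell of $t$ and misses $S$. So it contains fewer than $\tau$ tuples of $r$, and $|U(t')|\le u/2$. Continue with $t'$. The process ends after $O(1+\log N)$ steps. ∎

**Theorem 2.** *For every ERO SPO $\succ$ of grid dimension $k$, the index of Lemma 5 allows $\omega_\succ(r)$ to be computed in time $\tilde O(\min(h^k,N))$ and enumerated with delay $\tilde O(N^{1-1/k})$. The algorithms are deterministic and do not modify the index.*

*Proof.* We grow a set $K\subseteq\omega_\succ(r)$, initially empty, in phases $g=1,2,4,\dots$. Let $b_g=\tilde O(g^k)$ be the bound on $|\mathcal E(K)|$ that Theorem 1 gives for $|K|\le g$. Phase $g$ repeats the following round.

1. Compute $\mathcal E(K)$ and $u=\sum_{E\in\mathcal E(K)}|r\cap E|$. If $u=0$, stop.
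2. Apply Lemma 6 to $\mathcal E(K)$ with $\tau=u/(2b_g)$, obtaining $S$.
3. For each $t\in S$, find $t^*$ by Lemma 7. If $t^*\notin K$, output it and add it to $K$. As soon as $|K|=g$, pass to the next phase.

Suppose some $t\in\omega_\succ(r)$ is not in $K$. Then the box consisting of $t$ alone is clear, so $t$ lies in a member of $\mathcal E(K)$ and $u>0$. Thus the algorithm stops only when $K=\omega_\succ(r)$.

A round takes time $\tilde O(g^k)$. Suppose it ends without a change of phase, turning $K$ into $K'$. Every tuple of $S$ is now equal to or dominated by a member of $K'$, so every box of $\mathcal E(K')$ misses $S$. Such a box is also clear for $K$, so it extends a member of $\mathcal E(K)$. By Lemma 6 it contains fewer than $\tau$ tuples of $r$. The next value of $u$ is therefore at most $b_g\tau=u/2$. Since $u\le\Lambda N$, a phase has $\tilde O(1)$ rounds.

Count termination as output number $h+1$. The $i$-th output occurs in a phase with $g<2i$, hence within time $\tilde O(i^k)$.

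Lemma 7 also gives a second algorithm, which tests every tuple and takes time $\tilde O(N)$. Run the two algorithms in alternation, suppress repeated answers, and stop when either stops. The $i$-th output now occurs within time $\tilde O(\min(i^k,N))$. This proves the first bound.

For the second bound, note that $\min(i^k,N)\le i\,N^{1-1/k}$. Put the outputs in a queue and release one every $\tilde O(N^{1-1/k})$ steps. The next output is always available when it is due. ∎

The same bounds hold for $\omega_\succ(\sigma_\alpha(r))$, where $\alpha$ is any fixed ERO selection condition. Once the constants of $\alpha$ are appended as well, the shape of a tuple determines whether it satisfies $\alpha$. Boxes of the other shapes are then treated as containing no data.

### 5.3 Lower bounds

In the $\mathrm{OuMv}_k$ problem, a set $T\subseteq[n]^k$ is given for preprocessing. Queries then arrive online. Each consists of sets $U_1,\dots,U_k\subseteq[n]$ and asks whether $T$ meets $U_1\times\dots\times U_k$.

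The *$\mathrm{OuMv}_k$ hypothesis* [JX22, Hypotheses 1.3 and 1.4] states that for no $\varepsilon>0$ can $n$ queries be answered in total time $O(n^{k+1-\varepsilon})$ after polynomial preprocessing. For $k=2$ it is equivalent to the OMv conjecture [HKNS15].

**Theorem 3.** *Let $\succ$ be an ERO SPO, $2\le k\le\mathrm{gd}(\succ)$ and $\varepsilon>0$. Assume the $\mathrm{OuMv}_k$ hypothesis. Then no data structure with polynomial preprocessing time and worst-case update time $\tilde O(N^{1-1/k-\varepsilon})$ can do either of the following:*

- *compute $\omega_\succ(r)$ in time $\tilde O(h^{k-\varepsilon}+N^{1-\varepsilon})$;*
- *enumerate $\omega_\succ(r)$ with delay $\tilde O(N^{1-1/k-\varepsilon})$.*

*Proof.* We may assume $\varepsilon<1/2$, $n\ge2$ and $T\ne\emptyset$. Build a $k$-grid of side $n$ by Proposition 1, so that $w=O(\log n)$. By Lemma 1 its tuples are distinct. Preprocess the instance $\{p_x\mid x\in T\}$.

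Given a query, insert the guards $a^l_i$ with $i\notin U_l$. If the correct answer is negative, every point in the instance is dominated by an inserted guard. The winnow then consists of at most $kn$ guards. If the correct answer is positive, some point $p_x$ in the instance is dominated by no inserted guard. Some member of the winnow is equal to or dominates $p_x$, and that member cannot be a guard. So the answer is positive iff the winnow contains a point.

Run the evaluation or the enumeration for as long as it may take when $h\le kn$. If it finishes, inspect its output. If it does not, then $h>kn$ and the answer is positive. In that case abort it and undo its memory changes from a log. Finally, delete the guards.

Throughout, $N=O(n^k)$. The $O(n)$ updates cost $\tilde O(n^{k-k\varepsilon})$, and so does the truncated enumeration. The truncated evaluation costs $\tilde O(n^{k-\varepsilon})$. Thus $n$ queries take time $\tilde O(n^{k+1-\varepsilon})$, contradicting the hypothesis. ∎

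Theorem 2 and the case $k=2$ of Theorem 3 give a dichotomy that needs only the OMv conjecture.

**Corollary 1.** *Assume the OMv conjecture. Winnow for an ERO SPO $\succ$ admits polynomial preprocessing, worst-case update time $\tilde O(1)$ and delay $\tilde O(1)$ iff $\mathrm{gd}(\succ)=1$. Otherwise, even $\tilde O(N^{1/2-\varepsilon})$ for both update time and delay is impossible.*

## 6 Query modification

A revision leaves the index untouched, but it may change the exponents in Theorem 2. We first find the grid dimension of some common preferences.

**Theorem 4.** *If an ERO SPO $\succ$ is the intersection of $q$ IOs, then $\mathrm{gd}(\succ)\le\max(1,\lfloor q/2\rfloor)$.*

*Proof.* Let the IOs be $\succ_1,\dots,\succ_q$. Take a $k$-grid of side $2^{q+1}$ for $\succ$, with $k\ge2$. For each $c$, the sets $\{t\mid a\succ_c t\}$ are nested. So the guards have a linear order $<_c$ such that $a<_c a'$ and $a\succ_c t$ imply $a'\succ_c t$.

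For each $c$ in turn, scan the remaining guards upwards in $<_c$ until half the guards of some direction have been seen. We say that this direction *owns* $c$. Keep its lower half and the upper halves of the other directions. In the end we have a grid of side 2 in which, for each $c$, the guards of the owner of $c$ precede all other guards in $<_c$.

Suppose $2k>q$. Then some direction $l$ owns at most one order. Name its guards $a^l_i$ and $a^l_j$ so that $a^l_j$ comes first in that order, if there is one. Take $x$ with $x_l=j$. If $l$ owns $c$, then $a^l_j\succ_c p_x$ gives $a^l_i\succ_c p_x$. If another direction $l'$ owns $c$, then $a^{l'}_{x_{l'}}\succ_c p_x$ gives the same conclusion. So $a^l_i\succ p_x$, a contradiction. ∎

In particular, the preference of Example 1, an intersection of three IOs, has grid dimension 1.

In a skyline, two tuples are comparable only if they agree on the DIFF attributes. One then dominates the other if it is at least as good in every MIN or MAX attribute and better in some.

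**Corollary 2.** *A skyline with $q\ge1$ MIN or MAX attributes and any number of DIFF attributes has grid dimension $\max(1,\lfloor q/2\rfloor)$.*

*Proof.* All tuples in a grid of dimension at least 2 agree on the DIFF attributes, so those can be ignored. The skyline order is then the intersection of $q$ lexicographic WOs, each starting with a different attribute. Theorem 4 gives the upper bound.

For the lower bound, let $k=\lfloor q/2\rfloor\ge2$, and assume by symmetry that all attributes are maximized. Take $p_x=(x_1,-x_1,\dots,x_k,-x_k)$, followed by $0$ if $q$ is odd. Let $a^l_i$ have $(i,-i)$ in the $l$-th pair of attributes and $n+1$ elsewhere. ∎

**Example 4.** The preference of Example 2 is $TC(\succ_1\cup\succ_2)$. Here $\succ_1$ prefers *any* to a specific airline when the hotels are equal, and $\succ_2$ does the same with the roles exchanged. In each of these two orders a tuple has at most one dominating tuple, so both have grid dimension 1. The revision has grid dimension 2.

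Interval orders, which [Cho07] uses to preserve the SPO property, also rule out this effect.

**Theorem 5.** *Let $\succ$ be an ERO SPO, $\succ_0$ an ERO IO, and $\theta\in\{\cup,\rhd\}$. If $\succ'\,=TC(\succ_0\theta\succ)$ is an SPO, then $\mathrm{gd}(\succ')\le\mathrm{gd}(\succ)$.*

*Proof.* Write $s\,F\,t$ if $s\succeq' u\succ_0 v\succeq' t$ for some $u,v$. A path in $\succ_0\theta\succ$ either uses a $\succ_0$-edge or uses only $\succ$-edges. Hence
$$F\ \subseteq\ {\succ'}\ \subseteq\ F\cup{\succ}.$$
Since $\succ_0$ is an IO, $s\,F\,t$ and $s'\,F\,t'$ imply $s\,F\,t'$ or $s'\,F\,t$.

Take a $k$-grid of side $n+1$ for $\succ'$, with $k,n\ge2$. If $a^l_i\,F\,p_x$ and $a^l_j\,F\,p_y$, then $x_l=i$ and $y_l=j$, and the last implication forces $i=j$. So in each direction at most one guard is $F$-related to a point. Delete one index in each direction, including that of any such guard. In the remaining grid of side $n$, $x_l=i$ implies $a^l_i\succ p_x$.

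Suppose that also $a^l_j\succ p_x$ for some $j\ne x_l$. This pair is not in $\succ'$, so $\theta=\rhd$ and $p_x\succ_0a^l_j$. For any $y$ with $y_l=j$ we obtain
$$a^l_{x_l}\succ' p_x\succ' a^l_j\succ' p_y,$$
contrary to Definition 1. So the remaining tuples form a $k$-grid of side $n$ for $\succ$. ∎

This covers the revisions of [Cho07, Theorems 1–3]. In the first of those theorems all three compositions coincide with union, so the IO may be either argument. Theorem 4 of [Cho07] concerns the Pareto composition of two WOs. That relation is the intersection of their two prioritized compositions, which are WOs [Cho03]. By our Theorem 4 it has grid dimension 1.

Consequently, any fixed sequence of these revisions, applied to ERO preferences of grid dimension 1, yields a query that the same index answers with delay $\tilde O(1)$. This includes the prioritized revisions that withdraw earlier preferences.

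## 7 Related work

### 7.1 Preference queries

The problem of evaluating winnow as data and preferences change comes from [Cho07]. The laws given there hold for arbitrary SPOs, but they come without time bounds. For skylines, Papadias et al. [PTFS05] give a progressive index-based algorithm. Wu et al. [WAEE07] handle deletions and decompose the region exposed by a deletion into $O(h^d)$ rectangles.

The strategy of sampling tuples, replacing them by undominated ones and pruning appears in the streaming skyline algorithm of Das Sarma et al. [DLNX09]. Section 5.2 follows that strategy, with Theorem 1 and deterministic nets replacing the passes over the data. The queue that evens out the delay is a standard device; see [CK19].

### 7.2 Dynamic data structures

Planar skylines can be maintained in polylogarithmic time [OvL81]. The closest earlier upper bound is in a seminar announcement [MPI], which we know only from its abstract. It states polylogarithmic update time and query time $h^{\lfloor d/2\rfloor}\operatorname{polylog}N$ for $d$-dimensional skylines. We do not claim that case of Theorem 2 as new, and our logarithmic factors are larger.

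*Counting* skyline points under updates is a different problem, and it is conditionally hard already in three dimensions [Cha20, DI22, JX22]. The reduction in Theorem 3 follows the pattern of the reductions in [HKNS15, JX22]. The new point is that grids are the only obstacle, for every ERO SPO.

The measures of update time and delay, and the use of OMv to obtain a dichotomy, follow the work of Berkholz, Keppeler and Schweikardt on conjunctive queries [BKS17].

### 7.3 Combinatorial geometry

Kaplan et al. [KRSV08] decompose a union of $g$ like-oriented orthants into $O(g^{\lfloor d/2\rfloor})$ boxes. This is the geometric fact behind the skyline case. Boxes described by binary prefixes underlie range trees and the join algorithms of [ANRR16]. Shapes adapt them to formulas that compare different attributes.

Basit et al. [BCSTT21] prove near-linear bounds for semilinear graphs without a fixed complete bipartite subgraph. Basit and Tran [BT25] show that shatter functions of semilinear families grow with integer exponents. Theorem 1 is similar in spirit. It concerns only the region outside a union, whose exponent can be smaller than that of the whole arrangement, and it constructs the cover within the same bound.

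## 8 Conclusions and future work

For ERO strict partial orders, the grid dimension governs the cost of winnow under updates, and one index attains that cost for all of them. Table 1 collects the main cases. The upper bounds are unconditional. For $k\ge2$, their optimality rests on the $\mathrm{OuMv}_k$ hypothesis.

| Preference relation | Grid dimension | Evaluation time | Delay |
|---|---|---|---|
| Intersection of at most three IOs | $1$ | $h$ | $1$ |
| Grid dimension 1, revised as in Theorem 5 | $1$ | $h$ | $1$ |
| Vouchers (Example 2) | $2$ | $\min(h^2,N)$ | $N^{1/2}$ |
| Skyline, $q\ge2$ MIN or MAX attributes | $k=\lfloor q/2\rfloor$ | $\min(h^k,N)$ | $N^{1-1/k}$ |
| Any ERO SPO | $k$, computable | $\min(h^k,N)$ | $N^{1-1/k}$ |

*Table 1. Costs for ERO preferences, up to $\tilde O$, with update time $\tilde O(1)$.*

The hidden factors are large, and their degree grows with the number of attributes and constants. Reducing them would be necessary for practical use. We have also not determined the complexity of computing the grid dimension.

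Lemma 4 relies on order automorphisms, so it does not extend directly to formulas with arithmetic. It is open whether grids also determine the cost for linear constraints. Another natural next case is winnow over a join whose base relations are updated.
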